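# Consistency of the Extreme Lasso by Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Extreme Lasso of Chang, Wang and Allen is $\ell_1$-penalized regression with the residuals raised to an even power $\gamma\ge4$. We give a short proof of its consistency theorem for sub-Gaussian errors, in the original setting of a bounded fixed design with centered columns and a loss satisfying restricted strong convexity. The error bound and the probability are those of the original theorem, and its unspecified constant is made explicit. The probabilistic part of the proof consists of two pointwise inequalities, two applications of Markov's inequality and a union bound. We also obtain model selection consistency under irrepresentability, local curvature and smoothness conditions, and an upper bound on the penalty. The original argument uses this upper bound implicitly, and we show that it cannot be omitted. The corresponding results for Subbotin errors follow from Bernstein's inequality.

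**MSC:** Primary 62J07; secondary 62J05, 60E15.

**Keywords:** Extreme Lasso, sparse regression, sub-Weibull variables, truncation, Subbotin distribution.

## 1 Introduction

In some regression problems, such as those involving neuronal spikes or pollution episodes, the few largest responses carry the information of interest. Chang, Wang and Allen [6] proposed to select features for such data by replacing the squared residuals of the Lasso with a higher even power $\gamma$. Their main theorem bounds the estimation error of this Extreme Lasso under sub-Gaussian noise. The difficulty lies in the score, that is, the gradient of the loss at the true parameter. It involves the powers $\epsilon_i^{\gamma-1}$ of the errors, which need not have a moment generating function. The leading term of the bound must nevertheless depend only on their variance.

Several tools are available for such sums. The proof in [6] quotes a sub-Weibull concentration inequality of Kuchibhotla and Chakrabortty [9]. That inequality is derived by the method of Adamczak [1], which rests on the Hoffmann-Jørgensen inequality and Talagrand's Orlicz-norm version of it [10, Chapter 6]. Bakhshizadeh, Maleki and de la Peña [3] use a direct truncation, but their general bound contains an exponentially tilted second moment, which must then be compared with the variance. The variance-sensitive bounds of Shen and Lv [13] concern sub-Weibull orders of at least $1$, whereas the order here is at most $2/3$.

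The closest earlier argument, and the simplest that we know, is that of Adamczak and Bednorz [2, Section 4]. They split each summand at a logarithmic level, recenter both pieces, and apply Bernstein's inequality to the bounded piece. They control the other piece through the subadditivity of $u\mapsto u^\alpha$ for $\alpha\le1$. We borrow this last idea.

In this paper we combine it with clipping from above only. One-sided truncation goes back at least to Fuk and Nagaev [7]; see [8] for a recent use of the clipped form. The inequality
$$e^{\min(u,1)}\le 1+u+u^2\qquad(u\in\mathbb R)$$
has the unclipped variable on its right side. Taking expectations therefore produces the original mean and variance, so we need neither recentering nor Bernstein's inequality. What is clipped off is bounded, for all features at once, by a single function of the largest errors. Our contribution is this combination, which makes the whole proof of the main theorem fit on about a page. The deterministic steps are standard [4, 11, 12, 14], and we prove them in full.

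Section 2 describes the estimator and the assumptions. Section 3 states the results, and Section 4 compares the proof with its predecessors. All proofs are in the Appendix.

## 2 Regression with a Power Loss

Let $\mathbf X=(x_{ij})\in\mathbb R^{n\times p}$ be a fixed matrix with rows $\mathbf x_i^T$, where $n\ge2$. We observe
$$y_i=\mathbf x_i^T\beta^*+\epsilon_i,\qquad \epsilon_1,\dots,\epsilon_n\ \text{i.i.d.}$$
Write $S$ for the support of $\beta^*$, and let $s=|S|\ge1$. For an even integer $\gamma\ge4$ and $\lambda>0$, an *Extreme Lasso solution* is a minimizer $\hat\beta$ of
$$F(\beta)=\mathcal L(\beta)+\lambda\|\beta\|_1,\qquad \mathcal L(\beta)=\frac1n\sum_{i=1}^n(y_i-\mathbf x_i^T\beta)^\gamma .$$
The factor $1/n$ is the normalization used in the analysis of [6]. Solutions exist because $F$ is continuous and coercive. With $Z_i=\epsilon_i^{\gamma-1}$, the size of the score is
$$g:=\|\nabla\mathcal L(\beta^*)\|_\infty=\frac\gamma n\,\|\mathbf X^TZ\|_\infty. \tag{2.1}$$

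### 2.1 Conditions on the Loss

Put $\delta\mathcal L(\Delta)=\mathcal L(\beta^*+\Delta)-\mathcal L(\beta^*)-\nabla\mathcal L(\beta^*)^T\Delta$, which is nonnegative by convexity. For estimation we assume restricted strong convexity with a constant $\kappa>0$.

**(RSC)** $\delta\mathcal L(\Delta)\ge\frac\kappa2\|\Delta\|_2^2$ whenever $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$.

The condition of [12] used in [6] has $\kappa$ in place of $\kappa/2$, and so implies (RSC).

For model selection, let $Q=\nabla^2\mathcal L(\beta^*)$. Given constants $\kappa,L>0$, $\eta\in(0,1)$ and $\kappa_{\rm IC}\ge1$, set
$$r=\frac{2\sqrt s}{\kappa}\Big(1+\frac{\eta}{4\kappa_{\rm IC}}\Big)\lambda. \tag{2.2}$$
The following are the conditions that [6] takes from Lee, Sun and Taylor [11], written out for the $\ell_1$ penalty on a ball of radius $r$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

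**(M1)** If $\Delta_{S^c}=0$ and $\|\Delta\|_2\le r$, then $[\nabla^2\mathcal L(\beta^*+\Delta)]_{SS}\succeq\kappa I$ and $\|\nabla^2\mathcal L(\beta^*+\Delta)-Q\|_2\le L\|\Delta\|_2$.

**(M2)** The matrix $A=Q_{S^cS}Q_{SS}^{-1}$ satisfies the irrepresentability condition $\|A\|_\infty\le1-\eta$, and $1+\|A\|_\infty\le\kappa_{\rm IC}$.

**(M3)** $Lr^2<\eta\lambda/(2\kappa_{\rm IC})$. Equivalently,
$$\lambda<\frac{\kappa^2}{2L}\Big(2\sqrt s+\frac{\eta\sqrt s}{2\kappa_{\rm IC}}\Big)^{-2}\frac{\eta}{\kappa_{\rm IC}} .$$

Condition (M3) is a hypothesis of Lemma 3.2 of [6]. The selection theorems there are deduced from that lemma, but their statements do not repeat the condition. Section A.8 shows that Theorem 3.2 is false without it.

## 3 Theoretical Results

Theorems 3.1–3.4 below correspond to the theorems with the same numbers in [6]. The main result is Theorem 3.1, and it uses only Lemmas 3.1, 3.3 and 3.4.

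The conditions of Section 2.1 involve the errors, so we state each theorem as an implication that holds on an event of high probability. If the conditions are assumed outright, as in [6], the conclusions hold with that probability.

### 3.1 Estimation and Model Selection Consistency

We begin with two deterministic facts. The first is the usual basic inequality for the Lasso [4, 12]. The second is the primal–dual witness argument [11, 14].

**Lemma 3.1 (Basic Inequality).** *Suppose $g\le\lambda/2$ and $F(\beta^*+\Delta)\le F(\beta^*)$. Then*
$$\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\qquad\text{and}\qquad\delta\mathcal L(\Delta)\le(\lambda+g)\sqrt s\,\|\Delta\|_2 .$$

**Lemma 3.2 (Support Recovery).** *Suppose (M1)–(M3) hold and $g<\eta\lambda/(4\kappa_{\rm IC})$. Then the solution $\hat\beta$ is unique, is supported in $S$, and satisfies $\|\hat\beta-\beta^*\|_2<r$.*

By (2.1), it remains to bound $\|\mathbf X^TZ\|_\infty$. We do so for two classes of errors.

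#### 3.1.1 Sub-Gaussian Errors

Put $q=(\gamma-1)/2\ge3/2$. The sub-Weibull order called $\tau$ in [6] is $1/q$. We make the following assumption.

**(G)** We have $\mathbb E[\mathbf X^TZ]=0$, and for some $K>0$,
$$\max_{i,j}|x_{ij}|\le K,\qquad \mathbb E\exp\{(|Z_1|/K)^{1/q}\}\le2 .$$

The first requirement holds when the columns of $\mathbf X$ are centered, which is the standing convention of [6]. It also holds for any design when the errors are symmetric. The last requirement says that $\|Z_1\|_{\psi_\tau}\le K$, so $K$ is the constant $K_{n,p}$ of [6]. Since $|Z_1|^{1/q}=\epsilon_1^2$, such a $K$ exists exactly when the errors are sub-Gaussian.

Let $\sigma^2=\max_j n^{-1}\sum_i\operatorname{Var}(x_{ij}Z_i)$. This is the variance parameter $\sigma_{n,p}^2$ that [6] inherits from [9]. Fix any $C_\tau\ge4^q+2q^q+1$, and define
$$\omega=7\sqrt2\,\sigma\sqrt{\frac{\log(np)}n}+\frac{C_\tau K^2(\log(2n))^q\,(2\log(np))^q}{n}. \tag{3.1}$$

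Our tool is a bound that needs only second moments, because it keeps the overshoots of the summands on the right side.

**Lemma 3.3 (Clipping).** *Let $W_1,\dots,W_n$ be independent with mean zero and $\sum_i\mathbb EW_i^2\le V$. For any $b,t>0$, with probability at least $1-e^{-t}$,*
$$\sum_iW_i\le2\sqrt{Vt}+bt+\sum_i(W_i-b)_+ .$$

Every coordinate of the score is built from the same errors. A single event therefore controls the overshoots of all $p$ coordinates.

**Lemma 3.4 (Score Bound for Sub-Gaussian Errors).** *Assume (G), and put $t=2\log(np)$ and $a=2\log(4n)$. With probability at least $1-3/(np)$,*
$$\|\mathbf X^TZ\|_\infty\le2\sigma\sqrt{nt}+K^2\big[(a^q+2q^q)\,t+t^q\big]<n\omega. \tag{3.2}$$

**Theorem 3.1 (Estimation, Sub-Gaussian Errors).** *Assume (G), and let $\lambda=2\gamma\omega$. With probability at least $1-3/(np)$, if (RSC) holds, then every Extreme Lasso solution satisfies*
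$$\|\hat\beta-\beta^*\|_2\le\frac{6\sqrt s}{\kappa}\,\gamma\left(7\sqrt2\,\sigma\sqrt{\frac{\log(np)}n}+\frac{C_\tau K^2(\log(2n))^{q}(2\log(np))^{q}}{n}\right).$$

**Theorem 3.2 (Model Selection, Sub-Gaussian Errors).** *Assume (G), and let $\lambda=4\kappa_{\rm IC}\gamma\omega/\eta$. With probability at least $1-3/(np)$, if (M1)–(M3) hold, then:*

*(i) the solution is unique and its support is contained in $S$;*

*(ii) if also $\min_{j\in S}|\beta_j^*|>r$, then $\operatorname{sign}(\hat\beta_S)=\operatorname{sign}(\beta_S^*)$.*

#### 3.1.2 Subbotin Errors

The power loss is the negative log-likelihood, up to constants, under the following assumption.

**(S)** The errors have density $\gamma e^{-|u|^\gamma}/(2\Gamma(1/\gamma))$, $p\ge2$, and $\max_{i,j}|x_{ij}|\le1$.

The bound on the design is the one used in the corresponding proof in [6]. Define
$$\omega'=\sqrt{\frac{\log p}n}\left(2\sqrt{\frac2\gamma}+\sqrt{\frac{\log p}n}\right),\qquad c_\gamma=\frac1{2\sqrt\gamma}.$$

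**Lemma 3.5 (Score Bound for Subbotin Errors).** *Under (S), $\|\mathbf X^TZ\|_\infty<n\omega'$ with probability at least $1-2p^{-c_\gamma}$.*

The argument for this bound in the preprint version of [6] evaluates a failure probability $pe^{-t}$ at $t=\log p$, where it equals one. Our proof avoids that step and keeps the same threshold.

**Theorem 3.3 (Estimation, Subbotin Errors).** *Assume (S), and let $\lambda=2\gamma\omega'$. With probability at least $1-2p^{-c_\gamma}$, if (RSC) holds, then every solution satisfies $\|\hat\beta-\beta^*\|_2\le6\sqrt s\,\gamma\omega'/\kappa$.*

**Theorem 3.4 (Model Selection, Subbotin Errors).** *Assume (S), and let $\lambda=4\kappa_{\rm IC}\gamma\omega'/\eta$. With probability at least $1-2p^{-c_\gamma}$, if (M1)–(M3) hold, then so do conclusions (i) and (ii) of Theorem 3.2.*

## 4 Discussion

The proof of Theorem 3.1 quotes no concentration theorem and no general result on M-estimators. Compared with the route through [9], it removes the Hoffmann-Jørgensen and Talagrand inequalities and all calculations with Orlicz quasi-norms. Compared with a proof assembled from [2], it removes Bernstein's inequality, the recentering of the two pieces, and the estimate of the bias caused by truncation.

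Nothing is lost in the bound. The middle expression in (3.2) has leading constant $2\sqrt2$ instead of $7\sqrt2$. Its remainder has order $(\log n)^q\log(np)+(\log(np))^q$ instead of $(\log n)^q(\log(np))^q$. We do not claim this order as new, since tail bounds of the same shape appear in [2].

As in [6], the curvature and irrepresentability conditions are assumptions, and we have not derived them from properties of the design. We have not treated the influence function calculation of [6], which is separate from the consistency theory. Nor have we treated the ordinary Lasso, $\gamma=2$, where the inequality $q\ge1$ used in Lemma 3.4 fails.

## Appendix A: Proofs for Section 3

### A.1 Lemma 3.1

Since $\beta^*$ vanishes off $S$, we have $\|\beta^*\|_1-\|\beta^*+\Delta\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1$. Also $|\nabla\mathcal L(\beta^*)^T\Delta|\le g\|\Delta\|_1$. Hence $F(\beta^*+\Delta)\le F(\beta^*)$ gives
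$$0\le\delta\mathcal L(\Delta)\le(\lambda+g)\|\Delta_S\|_1-(\lambda-g)\|\Delta_{S^c}\|_1 .$$
The first claim follows from $\lambda+g\le3(\lambda-g)$, and the second from $\|\Delta_S\|_1\le\sqrt s\|\Delta\|_2$. $\square$

### A.2 Lemma 3.2

Let $\tilde\beta=\beta^*+\Delta$ minimize $F$ among vectors supported in $S$. By convexity, $F(\beta^*+u\Delta)\le F(\beta^*)$ for $u\in[0,1]$. If $\|\Delta\|_2\ge r$, choose $u$ with $\|u\Delta\|_2=r$. Taylor's formula, (M1), Lemma 3.1 and (2.2) then give
$$\tfrac\kappa2r^2\le\delta\mathcal L(u\Delta)\le(\lambda+g)\sqrt s\,r<\tfrac\kappa2r^2,$$
a contradiction. Thus $\|\Delta\|_2<r$.

Write $h=\nabla\mathcal L(\tilde\beta)=Q\Delta+z$. By (M1) and (M3),
$$\|z\|_\infty\le g+Lr^2/2<\eta\lambda/(2\kappa_{\rm IC}).$$
Optimality of $\tilde\beta$ makes $-h_S/\lambda$ a subgradient of $\|\cdot\|_1$ at $\tilde\beta_S$, so $\|h_S\|_\infty\le\lambda$. Since $(Q\Delta)_{S^c}=A(Q\Delta)_S$, condition (M2) yields
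$$\|h_{S^c}\|_\infty=\|Ah_S+z_{S^c}-Az_S\|_\infty\le(1-\eta)\lambda+\kappa_{\rm IC}\|z\|_\infty<\lambda .$$

For every $\beta$, the subgradient inequality now gives
$$F(\beta)-F(\tilde\beta)\ge\big[\mathcal L(\beta)-\mathcal L(\tilde\beta)-h^T(\beta-\tilde\beta)\big]+(\lambda-\|h_{S^c}\|_\infty)\|\beta_{S^c}\|_1 .$$
Both terms are nonnegative. If both vanish, then $\beta_{S^c}=0$, and $\mathbf X\beta=\mathbf X\tilde\beta$ by strict convexity of $u\mapsto u^\gamma$. The invertible matrix $Q_{SS}$ has the form $\mathbf X_S^TD\mathbf X_S$, so $\mathbf X_S$ is injective and $\beta=\tilde\beta$. Therefore $\tilde\beta$ is the unique solution. $\square$

### A.3 Lemma 3.3

For all real $u$,
$$e^{\min(u,1)}\le1+u+u^2 .$$
For $|u|\le1$ this follows from the exponential series. For $u>1$ the right side exceeds $3$, and for $u<-1$ it exceeds $1$.

Put $c=b+\sqrt{V/t}$ and take $u=W_i/c$. By independence,
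$$\mathbb E\exp\Big\{\frac1c\sum_i\min(W_i,c)\Big\}\le\prod_i\Big(1+\frac{\mathbb EW_i^2}{c^2}\Big)\le e^{V/c^2}.$$
By Markov's inequality, with probability at least $1-e^{-t}$,
$$\sum_i\min(W_i,c)\le V/c+ct\le2\sqrt{Vt}+bt .$$
Finally, $W_i\le\min(W_i,c)+(W_i-b)_+$ because $c\ge b$. $\square$

### A.4 Lemma 3.4

Let $\xi_i=(|Z_i|/K)^{1/q}$, so that $\mathbb Ee^{\xi_i}\le2$, and let $T=\sum_i\xi_i\mathbf 1\{\xi_i>a\}$. Pointwise,
$$\exp\big(\tfrac12\xi_i\mathbf 1\{\xi_i>a\}\big)\le1+e^{\xi_i-a/2}=1+\frac{e^{\xi_i}}{4n}.$$
Hence $\mathbb Ee^{T/2}\le(1+\frac1{2n})^n<2$, and Markov's inequality gives
$$\mathbb P(T>t)\le2e^{-t/2}=\frac2{np}. \tag{A.1}$$

Fix a column $j$ and a sign, and put $W_i=\pm x_{ij}(Z_i-\mathbb EZ_i)$. By (G), $\sum_iW_i=\pm(\mathbf X^TZ)_j$. Since $u^q\le q^qe^u$ for $u\ge0$, we have $\mathbb E\xi_i^q\le2q^q$, and so $|W_i|\le K^2(\xi_i^q+2q^q)$. With $b=K^2(a^q+2q^q)$, it follows that
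$$\sum_i(W_i-b)_+\le K^2\sum_i\xi_i^q\,\mathbf 1\{\xi_i>a\}\le K^2T^q,$$
where the last step uses $q\ge1$.

Apply Lemma 3.3 with $V=n\sigma^2$ to all $2p$ choices of column and sign. The total failure probability is at most $2pe^{-t}=2/(n^2p)\le1/(np)$. Together with (A.1), this proves the first inequality in (3.2). The second follows from $a\le4\log(2n)$, $\log(2n)>1$ and $1<t\le t^q$. $\square$

### A.5 Theorems 3.1 and 3.2

By Lemma 3.4 and (2.1), the event $\{g<\gamma\omega\}$ has probability at least $1-3/(np)$. We work on this event.

In Theorem 3.1 we have $g<\lambda/2$. Lemma 3.1 and (RSC), applied to $\Delta=\hat\beta-\beta^*$, give
$$\tfrac\kappa2\|\Delta\|_2^2\le\tfrac32\lambda\sqrt s\,\|\Delta\|_2 .$$
Thus $\|\Delta\|_2\le3\sqrt s\lambda/\kappa=6\sqrt s\,\gamma\omega/\kappa$.

In Theorem 3.2 we have $g<\eta\lambda/(4\kappa_{\rm IC})$, so Lemma 3.2 gives (i). It also gives $\|\hat\beta-\beta^*\|_\infty<r$, which implies (ii). $\square$

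### A.6 Lemma 3.5

We use Bernstein's inequality in the following form [5, Theorem 2.10]. If $W_1,\dots,W_n$ are independent with mean zero and $\sum_i\mathbb E|W_i|^k\le k!\,V/2$ for all integers $k\ge2$, then $\mathbb P(\sum_iW_i\ge\sqrt{2Vt}+t)\le e^{-t}$ for all $t>0$.

The $Z_i$ are symmetric. For $k\ge2$, direct integration gives
$$\mathbb E|Z_i|^k=\frac{\Gamma(k-(k-1)/\gamma)}{\Gamma(1/\gamma)}\le\frac{(k-1)!}{\gamma/2}\le\frac{k!}2\cdot\frac2\gamma .$$
Here we used the convexity of $\Gamma$ on $[1,k]$ and the bound $\Gamma(1/\gamma)\ge\int_0^1u^{1/\gamma-1}(1-u)\,du\ge\gamma-1$. Hence, for every $v\in[-1,1]^n$,
$$\mathbb P\big(v^TZ\ge2\sqrt{nt/\gamma}+t\big)\le e^{-t}. \tag{A.2}$$
Write $\ell=\log p$, so that $n\omega'=\ell+2\sqrt2\sqrt{n\ell/\gamma}$. Note that $c_\gamma\le1/4$.

If $\ell\le n$, take $t=(1+c_\gamma)\ell$. Then
$$2\sqrt{nt/\gamma}+t\le\ell+(\sqrt5+\tfrac12)\sqrt{n\ell/\gamma}<n\omega' .$$
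Applying (A.2) to the $2p$ signed columns gives failure probability at most $2p^{-c_\gamma}$.

If $\ell>n$, use $\|\mathbf X^TZ\|_\infty\le\|Z\|_1=\max_{v\in\{\pm1\}^n}v^TZ$. Applying (A.2) with $t=\ell$ to these $2^n$ vectors gives failure probability at most $2^n/p\le p^{\log2-1}\le p^{-c_\gamma}$. $\square$

### A.7 Theorems 3.3 and 3.4

Lemma 3.5 gives $g<\gamma\omega'$ with probability at least $1-2p^{-c_\gamma}$. The argument of Section A.5 then applies with $\omega'$ in place of $\omega$. $\square$

### A.8 Theorem 3.2 Fails Without (M3)

This example is not used in the proofs above. Take $\gamma=4$, $p=2$ and $n=74$. The rows of $\mathbf X$ are $(3,6)$, thirty-six copies of $(1,-\frac12)$, and the negatives of these $37$ rows. The columns are centered, orthogonal and of equal length, and
$$\sum_ix_{i1}^4=234,\qquad\sum_ix_{i1}^3x_{i2}=288 .$$
Let $\beta^*=(B,0)$ with $B>0$, and let $\epsilon_i=\pm d$ with equal probabilities. For small $d>0$, (G) holds with $K=6$.

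The conditions other than (M3) hold for every realization of the errors, with suitable $\kappa$ and $L$:

- (RSC) follows from the identity $(\epsilon-u)^4-\epsilon^4+4\epsilon^3u=2\epsilon^2u^2+u^2(u-2\epsilon)^2$.
- The $(1,1)$ entry of the Hessian at $\beta^*+(u,0)$ is $\frac{12}n\sum_ix_{i1}^2(\epsilon_i-x_{i1}u)^2$. This quadratic in $u$ has no real zero, because $|x_{i1}|$ takes two values, so its minimum is positive. The Hessian is a polynomial and is therefore Lipschitz on every ball. This gives (M1).
- The matrix $Q=12d^2\mathbf X^T\mathbf X/n$ is diagonal, so (M2) holds with $\eta=\frac12$ and $\kappa_{\rm IC}=1$.

As $d\to0$, the prescribed $\lambda$ tends to a number $\lambda_0>0$ that does not depend on $B$. In the limiting problem,
$$\nabla\mathcal L(\beta_1,0)=-\tfrac4n(B-\beta_1)^3\,(234,\,288)^T .$$
A solution $(\beta_1,0)$ with $\beta_1\ne0$ would have $|\partial_1\mathcal L|=\lambda_0$ and hence $|\partial_2\mathcal L|>\lambda_0$, contradicting optimality. For large $B$, the origin is not a solution either. Fix such a $B$.

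As $d\to0$, solutions remain bounded because $\lambda\|\hat\beta\|_1\le F(\beta^*)$, and their limit points solve the limiting problem. For all sufficiently small $d$ and all choices of signs, every solution therefore has $\hat\beta_2\ne0$. Conclusion (i) then fails with probability one. $\square$
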